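# A Short Proof of a Corrected Sample Bound for Online Learning with Spatial Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** Thangeda, Ornik, and Topcu bound how often planning with indirect samples and a benefit bonus falls more than $\epsilon$ below the Bayes-optimal value. We give a short, self-contained proof of a corrected form of their bound, based on one inequality between path probabilities. The correction moves a factor $n_V+1$, where $n_V$ is the size of a visible set, from the denominator to the numerator. We assume that transitions follow the agent's belief and that exploratory plans are carried out in full. The bound then holds for the number of suboptimal executed plans, for all weights and all $\epsilon$. For $\epsilon\le R_{\max}$, it also holds for the number of time steps if the weights are blockwise constant, and with one extra term otherwise. Counterexamples show that the correction, both assumptions, and (when prior counts are allowed) the extra term are needed.

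**Index Terms—** Markov decision processes, Bayesian exploration, sample complexity, side information

## I. Introduction

We consider an agent that learns a Markov decision process (MDP) by reusing each observed transition at similar states. The main theorem of Thangeda, Ornik, and Topcu [1, Theorem 1] states that such an agent, guided by a suitable bonus, is near-optimal in the Bayesian sense at all but polynomially many steps. Our aim is a simpler proof.

The argument in [1] adapts the analysis of the Bayesian exploration bonus by Kolter and Ng [2]. It uses an optimism induction, an induced inequality for escapes from the known state-action pairs, Hoeffding's inequality, and two lemmas on visiting sequences from [3]. For the passage to a partitioned state space it refers to [3]. Araya-López, Thomas, and Buffet [4] rework the argument of [2] with a mixed value function, keeping the same architecture.

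We instead observe that updating the counts can lower the probability of a path only by a fraction proportional to the bonus collected on it. This gives optimism and accuracy together, and it also shows that a plan expecting a large bonus tends to collect samples. Elementary counting then finishes the proof.

The individual tools have precedents. Path probabilities are compared in the simulation lemma of Kearns and Singh [5], and products of one-step overlaps are used by Lobel and Parr [6]. Summing bonuses against growing counts is standard in regret analysis [7], including with side observations [8]. Our last step is the usual Chernoff argument.

### A. Relation to the Published Statement

The theorem in [1] is false as printed, and we depart from it in three ways.

1. The factor $n_V+1$ is moved to the numerator. For bounded $n_V$, the order of the bound is unchanged.
2. Probabilities refer to the Bayesian belief process, rather than to an arbitrary fixed environment.
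3. Exploratory plans are carried out in full. The argument in [1] tacitly needs this when it treats a plan's escape probability as the agent's.

Under these conditions we obtain the bound for executed plans with no restriction on the weights or on $\epsilon$. For individual time steps we require $\epsilon\le R_{\max}$. There the bound holds when states with the same weights are grouped together, as described in [1], and acquires an extra term for general weights. We do not treat the separate safety result of [1].

### B. Organization

Section II fixes the model. Section III states and proves the bound. Section IV gives the counterexamples, which the proof does not use.

## II. Preliminaries and Problem Statement

### A. Indirect Sampling

The state and action sets $S,A$ are finite, rewards $R(s,a)\in[0,R_{\max}]$ are known, and the horizon consists of $H$ steps. Side information is given in advance as symmetric weights $w(s,\bar s)\in[0,1]$ with $w(s,s)=1$.

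The agent keeps a table of nonnegative numbers $\alpha(s'|s,a)$, with arbitrary initial values. The *count* of row $(s,a)$ is $\alpha_0(s,a)=\sum_{s'}\alpha(s'|s,a)$. Its estimate is $\hat P(s'|s,a)=\alpha(s'|s,a)/\alpha_0(s,a)$, and an empty row uses any default distribution.

A transition $(s,a,s')$ offers mass $w(s,\bar s)$ to each row $(\bar s,a)$, at the entry $\Pi(s')$. Here $\Pi$ is a given permutation depending on $s$ and $\bar s$. Put

$$
\nu=n_V+1,\qquad \mu=2R_{\max}H^2,\qquad m=\frac{4R_{\max}H^3\nu}{\epsilon}.
$$

Either all offered mass is added, as in Algorithm 1 of [1], or rows are *frozen* once their count reaches $m$, as in the proof in [1]. We cover both versions. In each, a row with count below $m$ has accepted all mass offered to it so far.

### B. Bayesian Values

In the *belief process*, each next state is drawn from the current $\hat P$, and the table is then updated. Let $V_H^\sigma(s_t)$ be the expected sum of $H$ rewards under a policy $\sigma$ in this process, started from the state and table at time $t$. Let $\pi^*$ maximize it among deterministic history-dependent policies.

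*Assumption 1:* The agent's trajectory follows the belief process.

For direct sampling from a positive table without freezing, this says that the environment is drawn from the corresponding Dirichlet prior.

### C. The Benefit Function

Each state $s$ has a visible set $\mathcal V(s)$ of at most $n_V$ other states. The benefit function of [1] is

$$
B(s,a)=\sum_{\bar s\in\mathcal V(s)\cup\{s\}}\frac{\mu\,w(s,\bar s)}{1+\alpha_0(\bar s,a)}. \tag{1}
$$

The *plan* $\pi_t$ is a deterministic optimal $H$-step policy for transitions $\hat P$ and rewards $R+B$, both held at their time-$t$ values. Let $\beta_t$ be its expected total benefit from $s_t$ in this fixed model. The agent can compute $\beta_t$ by policy evaluation. Call $\pi_t$ *exploratory* if $\beta_t>2\epsilon/3$.

*Definition 1 (episode):* An episode is an interval $t,\dots,t+H-1$ during which the agent follows $\pi_t$. Episodes are disjoint, and the decision to start one depends only on the history so far. Actions outside episodes are unrestricted.

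*Definition 2 (committed agent):* When no episode is running, the committed agent starts one if $\pi_t$ is exploratory. Otherwise it takes the first action of $\pi_t$ and plans again, as in [1].

### D. Problem Statement

Call time $t$ *bad* if $V_H^{\pi^*}(s_t)-V_H^{\pi_t}(s_t)>\epsilon$. We wish to count bad times. We assume $|A|\ge2$ and $\epsilon<HR_{\max}$, since otherwise there are none. In particular, $m>4H^2$.

Partition $S$ into blocks $S_1,\dots,S_h$, and set

$$
M=\max_i|S_i|,\qquad p=\min_i\min_{s,s'\in S_i}w(s,s'),\qquad g=\min\{M,1/p\},
$$

with $g=M$ if $p=0$. The weights are *blockwise constant* if, for $s\ne\bar s$, the value $w(s,\bar s)$ depends only on the blocks containing $s$ and $\bar s$.

## III. Theoretical Sample Bounds

We first give an explicit bound and then put it in the form used in [1]. Throughout, $0<\delta<1$.

**Proposition 1:** A plan that is not exploratory is $\epsilon$-optimal. Under Assumption 1, with probability greater than $1-\delta$, at most

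$$
N=12m\left(3H^2gh|A|+\frac{W}{H\nu}+\log\frac1\delta\right)
$$

episodes follow exploratory plans. Here $W=|S||A|\,(H+\log(1+m))$. For blockwise constant weights, one may instead take $W=4\nu mgh|A|$.

**Theorem 1:** Let

$$
T=m\,h|A|\left(m\,\frac{1-(1-p)^M}{p}+M\right)\log\frac{|S||A|}{\delta},
$$

where the fraction is read as $M$ if $p=0$. Under Assumption 1, each of the following holds with probability greater than $1-\delta$, with absolute implied constants.

(a) At most $O(T)$ episodes start at bad times.

(b) If $\epsilon\le R_{\max}$, the committed agent has at most $O(T+mH|S||A|/\nu)$ bad times. If the weights are also blockwise constant, it has at most $O(T)$ bad times.

The bound printed in [1] is, up to a constant depending on $R_{\max}$, the expression $T$ with $m/\nu^2$ in place of $m$. The uniform-weight result [1, Proposition 2] corresponds to $h=1$ with blockwise constant weights. As $\epsilon\to0$ with the other parameters fixed, the first choice of $W$ gives $N=O(\epsilon^{-1}\log(1/\epsilon))$, whereas $T$ has order $\epsilon^{-2}$.

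### A. Proof of Proposition 1

Fix a time $t$, and write the next $H$ steps as a path $(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Counts and benefits along this path are always read from the table at time $t$. Put

$$
n_k=\alpha_0(s_k,a_k),\qquad F=\sum_kR(s_k,a_k),\qquad X=\sum_kB(s_k,a_k).
$$

For a deterministic policy $\sigma$, let $\mathbf P^\sigma$ be the law of the path in the belief process. Let $\mathbf Q^\sigma$ be its law when $\hat P$ is held fixed. We use the same symbols for expectations, so $\beta_t=\mathbf Q^{\pi_t}[X]$.

**Lemma 1:** Every initial segment $\gamma=(s_0,a_0,\dots,s_j,a_j)$ satisfies

$$
\mathbf P^\sigma(\gamma)\ \ge\ \mathbf Q^\sigma(\gamma)\Big(1-\sum_{k<j}\frac{H}{1+n_k}\Big). \tag{2}
$$

*Proof:* Before step $k$, row $(s_k,a_k)$ has gained mass at most $H$, and none of its entries has decreased. Each of its probabilities is therefore at least $1-x_k$ times the original one, where $x_k=H/(n_k+H)$. Multiply along $\gamma$, and use $\prod(1-x_k)\ge1-\sum x_k$ and $x_k\le H/(1+n_k)$. ∎

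**Lemma 2:** $V_H^{\pi^*}(s_t)-V_H^{\pi_t}(s_t)\le\frac32\beta_t$.

*Proof:* Since $B(s_k,a_k)\ge\mu/(1+n_k)$, the sum in (2) is at most $X/(2HR_{\max})$. Hence every path function $f$ with values in $[0,HR_{\max}]$ satisfies $\mathbf P^\sigma[f]\ge\mathbf Q^\sigma[f]-\frac12\mathbf Q^\sigma[X]$. Taking $f=F$ and $f=HR_{\max}-F$ gives

$$
\big|\mathbf P^\sigma[F]-\mathbf Q^\sigma[F]\big|\le\tfrac12\mathbf Q^\sigma[X].
$$

Because $\pi_t$ maximizes $\mathbf Q^\sigma[F+X]$,

$$
\mathbf P^{\pi^*}[F]\le\mathbf Q^{\pi^*}[F+X]\le\mathbf Q^{\pi_t}[F+X]\le\mathbf P^{\pi_t}[F]+\tfrac32\beta_t.\qquad∎
$$

This proves the first claim of Proposition 1.

Next, expand $X$ by (1) into at most $H\nu$ terms, each at most $\mu$. Call a term *large* if it exceeds $\mu/m$, and let $X'$ be the sum of the large terms. Then

$$
X\le X'+\epsilon/2,\qquad X'\le c:=H\nu\mu=\epsilon m/2. \tag{3}
$$

Call a step of an episode *$x$-sparse* if its row had count below $x$ when the episode began.

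**Lemma 3:** Along every trajectory:

(i) for $0<x\le m$, at most $gh|A|(x+H)$ steps are $x$-sparse;

(ii) the sum of $X'$ over all episodes is at most $\mu W$.

*Proof:* (i) Each visit to $S_i\times\{a\}$ offers mass at least $p$ to every row of that set. An episode with an $x$-sparse step in this set is therefore preceded by fewer than $x/p$ visits to it. So there are at most $x/p+H$ such steps. The same argument for a single row, with weight $1$, gives at most $M(x+H)$ in the set. Take the smaller bound and sum over $i$ and $a$.

(ii) Fix a row $(\bar s,a)$. It yields large terms only in episodes that begin with its count below $m$. Let $z_j$ be these starting counts, and let $d_j\le H$ be the mass offered to the row in the corresponding episodes. The intervals $[z_j,z_j+d_j)$ are disjoint and lie in $[0,m+H)$. On the $j$th interval, $(z-H)_+\le z_j$. The row thus contributes at most

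$$
\mu\sum_j\frac{d_j}{1+z_j}\le\mu\int_0^{m+H}\frac{dz}{1+(z-H)_+}=\mu\big(H+\log(1+m)\big).
$$

Summing over rows gives the first value of $W$.

Now let the weights be blockwise constant. Suppose that a step at $(s,a)\in S_i\times\{a\}$ has a large term indexed by $\bar s$, so that $\alpha_0(\bar s,a)<m\,w(s,\bar s)$. If $\bar s=s$, the step is $m$-sparse. Otherwise, every visit to $S_i\times\{a\}$ before the episode added at least $w(s,\bar s)$ to that count, so there were fewer than $m$ such visits. Each case accounts for at most $gh|A|(m+H)\le2mgh|A|$ steps, and each step contributes at most $\nu\mu$. ∎

*Proof of Proposition 1:* Give an episode the charge $Y=c$ if it contains a $2H^2$-sparse step, and $Y=X'$ otherwise. Then $X'\le Y\le c$. By Lemma 3, the sum of $Y/c$ over all episodes is at most

$$
C=3H^2gh|A|+W/(H\nu).
$$

Cut each path at its first $2H^2$-sparse step, if there is one. The cut path determines $Y$, and its sum in (2) is at most $H^2/(1+2H^2)<1/2$. So each cut path is at least half as likely under $\mathbf P^{\pi_t}$ as under $\mathbf Q^{\pi_t}$. For an exploratory plan, (3) now gives

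$$
\mathbf P^{\pi_t}[Y]\ge\tfrac12\mathbf Q^{\pi_t}[X']\ge\tfrac12(\beta_t-\epsilon/2)>\frac{\epsilon}{12}=\frac{c}{6m}.
$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $e^{-Y/c}$ at the start of each exploratory episode is at most $e^{-1/(12m)}$. Let $E_J$ be the event that at least $J$ exploratory episodes occur, and let $Y_1,Y_2,\dots$ be their charges. Successive conditioning yields

$$
e^{-C}\Pr(E_J)\le\mathbb E\big[\mathbf 1_{E_J}\,e^{-(Y_1+\dots+Y_J)/c}\big]\le e^{-J/(12m)}.
$$

For $J=\lfloor N\rfloor+1$, this gives $\Pr(E_J)<\delta$. ∎

### B. Proof of Theorem 1

From $(1-p)^M\le1/(1+pM)$ we get

$$
\frac{1-(1-p)^M}{p}\ge\frac{M}{1+pM}\ge\frac g2.
$$

Together with $hM\ge|S|$, this gives

$$
T\ge\tfrac12\,m|A|\,(mgh+|S|)\log\frac{|S||A|}{\delta}.
$$

Also, $H^2\le m$ and $|S|\log(1+m)\le|S|\log|S|+m$. Comparing terms shows that $N=O(T)$, which proves (a).

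Every bad time of the committed agent lies in an exploratory episode, so there are at most

$$
HN=12m\big(3H^3gh|A|+W/\nu+H\log(1/\delta)\big)
$$

bad times. If $\epsilon\le R_{\max}$, then $H^3\le m$. The two choices of $W$ give the two claims in (b). ∎

*Remark 1:* The planner in [1] assigns zero transition probabilities to empty rows. This amounts to a move under $\mathbf Q^\sigma$ to an absorbing state with no reward, no benefit, and infinite count. The proof is unchanged, since the right side of (2) is nonpositive once a path has left an empty row. The recursion in [1] also ends with an additional bonus-only stage. Keeping that stage lengthens episodes to $H+1$ steps, and the same proof applies with $2m$ in place of $m$.

## IV. Necessity of the Corrections

All examples have $R_{\max}=1$ and two actions. Weights are $0$ or $1$. States of weight $1$ have transition probabilities within $1/2$ of each other after applying $\Pi$, so the weights are valid side information for a nonincreasing weighting function.

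In the first three examples, $H=2$ and $\mu=8$, the table starts empty, and empty rows default to the true transitions. The permutations are identities unless specified.

### A. The Factor $n_V+1$

Let $S=U\cup\{v\}$ with $|U|=n$, and let every state see all others. Weights are $1$ within $U$ and $0$ between $U$ and $v$. From every state, action 1 leads to a fixed $u\in U$ and action 2 leads to $v$. The reward is $1$ at $v$ and $0$ on $U$. The estimates are always exact. Take $\epsilon=1/2$.

While all counts are at most $n/3-1$, the benefit is at least $24$ on $U$ and at most $8$ at $v$. Compare the planning values of starting with action 1 and with action 2:

- From $s\in U$, they are at least $24+B(s,2)$ and at most $9+B(s,2)$, respectively.
- From $v$, they are at least $25$ and at most $18$, respectively.

Every plan therefore starts with action 1 and loses one unit of reward. The first $\lfloor n/3\rfloor$ times are bad, whatever the agent does. With $h=2$, $p=1$, and fixed $\delta$, the bound printed in [1] is only $O(\log n)$.

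If rows are frozen at the printed threshold $64/(n+1)$ and $n\ge63$, counts never exceed $1$, and every time is bad. The slip occurs just before (11) in [1], where the argument needs $\nu\mu/m\le\epsilon/(2H)$.

### B. Carrying Out Plans

Let $S=\{v,z\}$, with all weights $1$ and empty visible sets. Action 1 always leads to $v$ and action 2 to $z$. Set $R(v,1)=1$, $R(v,2)=3/4$, $R(z,\cdot)=0$, and $\epsilon=1/5$. The benefit of action $a$ is $B_a=8/(1+N_a)$, where $N_a$ is the common count of its rows.

Suppose the agent always takes the first action of its plan and replans. At state $s$, starting with action 1 has planning value at least $R(s,1)+B_1+R(v,2)+B_2$. Starting with action 2 has value $R(s,2)+B_2+\max(B_1,B_2)$. Thus action 2 comes first only if $B_2\ge B_1+3/4$. It is played at most ten times, so $B_2\ge8/11$ forever.

Eventually the agent stays at $v$ with $B_1<1/4$. Every later plan schedules action 2 for its second step and loses $1/4$, so all those times are bad.

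Evaluating the agent's actual behavior instead of its plans does not repair the theorem. If the two rewards at $v$ are exchanged, the same comparison shows that the agent eventually earns $3/2$ per two steps, while the optimum is $7/4$.

### C. The Probability Law

Take states $x,y,u$, all weights $1$, and empty visible sets. Under either action, $x$ and $u$ lead to $y$, while $y$ leads to $x$ or $y$ with equal probability. Permutations between $y$ and the other states exchange $x$ and $u$. Action 1 has reward $1$. Action 2 has reward $1/2$ at $u$ and $0$ elsewhere. Run the agent from $x$ in this fixed environment, without freezing. It never reaches $u$.

Put $D=B_2-B_1$. The one-step planning values of the three states differ by at most $(D-1/2)_+$. A plan can therefore use action 2 at $x$ or $y$ only if $D+(D-1/2)_+\ge1$, that is, $D\ge3/4$. Hence action 2 is played at most eleven times, $B_2\ge2/3$ forever, and $B_1\to0$. Late plans choose action 2 at $u$ in their second step.

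Transitions from $y$ to $x$ have limiting frequency $1/3$, and the rows of $x$ record them as moves to $u$. Thus $\hat P(u|x,1)\to1/3$ almost surely, and late plans from $x$ lose at least $1/6-o(1)$ in Bayesian value. For $\epsilon<1/6$, there are infinitely many bad times.

### D. The Extra Term in Theorem 1(b)

Let $H=2L\ge4$, $n=H^3$, $q=12/H^3$, and $\epsilon=1/2$. The agent starts at $c_1$ on a cycle $c_1\to\dots\to c_L\to c_1$. The only reward is $R(c_L,1)=1$. With probability $q$, action 2 at $c_L$ diverts the agent to a uniformly chosen state among $x_1,\dots,x_n$. From $x_i$, it returns to $c_1$ with probability $1/H$ and otherwise stays.

Add unreachable absorbing states $y_1,\dots,y_n$, forming one block, and let all other states form a second block. Weights are $1$ within blocks and between $x_i$ and $y_i$, and $0$ otherwise. The only nonempty visible sets are $\mathcal V(x_i)=\{y_i\}$. The rows of the $y_i$ start empty. All other rows start exact and frozen at count $m$.

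Suppose at least half of the $x_i$ are unvisited. A plan from the cycle that tries action 2 at its first visit to $c_L$ gains expected extra benefit at least

$$
q\cdot\tfrac12\cdot\tfrac12\cdot L\mu=3.
$$

The two factors $1/2$ account for reaching an unvisited $x_i$ and for spending $L$ steps there. Total reward is at most $2$, so every optimal plan from the cycle uses action 2 at $c_L$. It earns at most $1$ rather than $2$, and the time is bad.

By Markov's inequality, with probability at least $1/2$, the first $\lfloor n/(4q)\rfloor$ visits to $c_L$ cause at most $n/2$ diversions. Each visit takes $L$ steps on the cycle, so any agent then has $\Omega(H^7)$ bad times. For $\delta=1/4$, we have $T=O(H^6\log H)$, while $mH|S||A|/\nu=\Theta(H^7)$.

## V. Conclusion & Future Work

Under the belief process, and with exploratory plans carried out, the corrected sample bound of [1] follows from the path inequality (2), elementary counting, and one exponential moment.

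Two points remain open. For $R_{\max}<\epsilon<HR_{\max}$, Theorem 1(a) still applies, but our count of individual time steps loses a factor of up to $\epsilon/R_{\max}$. In addition, the example in Section IV-D uses prior counts, and we have not determined whether the extra term is needed when the table starts empty.
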